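\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hE}{\mathbb{E}}
\newcommand{\hP}{\mathbb{P}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\depth}{\mathrm{depth}}

\title{Optimal Majority Certificates for Real-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
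\maketitle

\begin{abstract}
We study how to certify a real-valued function on its entire domain using a few approximate evaluations of untrusted functions from a known class. In the majority-certificates lemma of Aaronson and Drucker, the size of the certificates and the precision of the evaluations both grow with the fat-shattering dimension $d$ and the input length $n$. They asked whether their parameters can be improved, and whether the error tolerance can depend on the final accuracy $\epsilon$ alone. We answer both questions for the real-valued lemma. The optimal tolerance is $\Theta(\epsilon/d)$, so the dependence on $n$ can be removed and the dependence on $d$ cannot. Moreover, with median aggregation, $2^{\cO(d)}$ certificates of size $\cO(d)$ suffice at this tolerance on every finite domain, and neither bound can be improved beyond its constant. We transpose the robust sample compression scheme of Attias and Hanneke, letting the adversary perturb the function instead of the input.
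\end{abstract}

\section{Introduction}
A verifier who receives a function from an untrusted source can usually evaluate it at only a few points, and only approximately. Such a test need not identify a target $f^\star$, even within a simple class. For example, a few evaluations cannot separate the zero function from all indicators of single points.

\citet{AD} found a way around this obstacle. The verifier asks for several functions, tests each against its own short \emph{certificate}, and aggregates their values. Suitable certificates force the aggregate to be close to $f^\star$ at every point. This \emph{majority-certificates lemma} is the combinatorial basis of their theorem $\mathsf{BQP/qpoly}\subseteq\mathsf{QMA/poly}$. In that application the function values are acceptance probabilities of a quantum state. They can only be estimated, so the certificates must tolerate some error $\alpha>0$.

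Consider a class on $\{0,1\}^n$ with fat-shattering dimension $d$ at a scale proportional to the accuracy $\epsilon$. For fixed $\epsilon$, the lemma of \citep{AD} uses $\cO(n)$ certificates, and it bounds their size and $1/\alpha$ by $d\cdot\mathrm{poly}(n)$. Among the open problems of that paper are the following two. \emph{Can the size or the number of the certificates be reduced? Can the tolerance depend only on $\epsilon$, and on neither $n$ nor $d$?}

We treat these as questions about adversarial robustness. A certificate $C=(f,Z)$ consists of a function $f$ in the class $\cF\subseteq[0,1]^\cX$ and a set $Z\subseteq\cX$ of test points. The functions that pass it form the set
\[
\cV_\alpha(C)=\{g\in\cF:\ |g(z)-f(z)|\le\alpha\text{ for all }z\in Z\}.
\]
Viewing this as a perturbation set, we define the \emph{robust loss} of $C$ at $x$ by
\begin{equation}\label{eq:loss}
\ell_\alpha(C,x)=\sup_{g\in\cV_\alpha(C)}|g(x)-f^\star(x)|.
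\end{equation}
We seek a list of certificates such that, at every $x$, most of them have small robust loss.

\paragraph{Main results.}
Let $|\cX|\le2^n$ and $d=\max\{1,\fat(\cF,\epsilon/8)\}$. Write $m$ for the number of certificates and $k$ for their size.
\begin{itemize}[leftmargin=0.4cm]
\item In Section~\ref{sec:tolerance} we prove the lemma in its original form, in which the verifier takes the mean, with
\[
\alpha=\frac{\epsilon}{16d},\qquad k=\cO\Big(\frac{d}{\epsilon^2}\Big),\qquad m=\cO\Big(\frac n\epsilon\Big).
\]
For the median, the same tolerance is achieved with $k=\cO(d)$ and $m=\cO(n)$.
\item In Section~\ref{sec:free} we remove the domain from all three parameters. For the median,
\[
\alpha=\Omega\Big(\frac\epsilon d\Big),\qquad k=\cO(d),\qquad m=2^{\cO(d)}.
\]
\item In Section~\ref{sec:lower} we show that in the worst case one must have
\[
\alpha=\cO\Big(\frac\epsilon d\Big),\qquad k=\Omega(d),\qquad m=\Omega\Big(\min\Big\{2^d,\frac{n}{\log(2k)}\Big\}\Big).
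\]
A tolerance depending only on $\epsilon$ is impossible even for the class of quantum states.
\end{itemize}

\paragraph{Technical contributions and related work.}
We build on the scheme of \citet{AH} for regression with arbitrary perturbation sets, which extends \citep{MY,HKS,MHS}. That scheme obtains weak learners from approximate interpolation \citep{AB}, with cutoffs that change from point to point. It boosts them to a guarantee at every point, aggregates by the mean or the median, and sparsifies the ensemble in the dual space. The supremum over perturbations can destroy uniform convergence, so the statistical arguments are applied only to the non-robust class. We follow the same plan for the loss \eqref{eq:loss}. The minimax step and the averaging also appear in \citep{AD}.

A compression scheme does not by itself provide certificates, because its decoder decides which consistent functions to use. Here the adversary decides, possibly after seeing $x$. The same distinction separates our problem from recent improvements in compression \citep{Cai} and robust learning \citep{Mon}.

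The closest result after \citep{AD} that we know is due to \citet{BKS}. For \emph{Boolean} classes they obtain a majority representation whose parameters depend only on the VC dimension. Each of their certificates isolates one function, and the teaching bound of \citet{Hu} gives size $\cO(d^2)$. The proof in \citep{AD} also isolates a function, up to a small uniform error. Isolation cannot give our results, since it may require tolerance $\cO(\log(2k)/n)$ when $d\le2$ (Theorem~\ref{thm:isolation}). We replace it by two arguments.

\textit{Forcing errors.} As long as a certificate has large robust loss on much of a given distribution, we move its center to a function that errs at a random point, and we test that point from then on. Each move costs $\alpha$ at the earlier test points, as in the winnowing procedure of \citep{AD}. That procedure measures progress by halving a cover of the whole class, which introduces $n$. We show that $4d$ moves are enough.

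\textit{Splitting certificates.} Sparsification controls the centers of the certificates, but not their robust losses. We therefore group certificates into blocks within which, at every point, the center usually controls the loss. Our analysis of the blocks uses the counting of shattered sets from \citep{Pajor,ABCH,MV}.

\section{Problem Setup and Preliminaries}\label{sec:prelim}
Let $\cX$ be a finite set with $|\cX|\le2^n$, where $n\ge1$. Fix a class $\cF\subseteq[0,1]^\cX$, a target $f^\star\in\cF$, and an accuracy $\epsilon\in(0,1)$. The \emph{center} of a certificate $(f,Z)$ is $f$, and its \emph{size} is $|Z|$.

\paragraph{Certification models.}
We consider two aggregation rules.
\begin{definition}[Certification]
A list $C_1,\dots,C_m$ \emph{certifies $f^\star$ in the mean}, with tolerance $\alpha$ and accuracy $\epsilon$, if for all $g_1\in\cV_\alpha(C_1),\dots,g_m\in\cV_\alpha(C_m)$ and all $x\in\cX$,
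\[
\Big|\frac1m\sum_{i=1}^m g_i(x)-f^\star(x)\Big|\le\epsilon.
\]
It \emph{certifies $f^\star$ in the median} if the same holds with a median of $g_1(x),\dots,g_m(x)$ in place of their mean.
\end{definition}
Repetitions in the list are allowed, and our results hold under any convention for the median of an even number of values. Since the centers belong to $\cF$, an honest source can always pass the tests.

\paragraph{Complexity measures.}
Points $x_1,\dots,x_s$ are \emph{$\gamma$-shattered} by $\cF$ if there are levels $r_1,\dots,r_s$ with the following property. For every $A\subseteq[s]$, some $f\in\cF$ has $f(x_i)\ge r_i+\gamma$ for $i\in A$ and $f(x_i)\le r_i-\gamma$ for $i\notin A$. The largest such $s$ is $\fat(\cF,\gamma)$. For a Boolean class and $0<\gamma\le1/2$, this is the VC dimension.

\paragraph{Notation.}
We write $[s]=\{1,\dots,s\}$, and throughout we set
\[
\gamma=\epsilon/8,\qquad d=\max\{1,\fat(\cF,\gamma)\},\qquad \Delta_f=f-f^\star.
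\]
Asymptotic notation hides only absolute constants, which we have not optimized.

\section{Certificates with Optimal Tolerance}\label{sec:tolerance}
We first remove $n$ from the tolerance and the size. The parameter $K$ below trades the size of the certificates against their number.

\begin{theorem}\label{thm:main}
For every $K\ge2^{17}$, the target $f^\star$ can be certified with accuracy $\epsilon$ and tolerance $\epsilon/(16d)$
\begin{enumerate}[label=(\alph*)]
\item in the mean, by $\big\lceil\frac{16(n+1)}{\epsilon\log_2K}\big\rceil$ certificates of size at most $\lceil16Kd/\epsilon^2\rceil$;
\item in the median, by $\big\lceil\frac{8(n+1)}{\log_2K}\big\rceil$ certificates of size at most $\lceil4Kd\rceil$.
\end{enumerate}
\end{theorem}

The main step is a version of generalization from approximate interpolation in which the supremum over functions is inside the probability. Its proof is in Appendix~\ref{app:weak}.

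\begin{theorem}[Weak certificates]\label{thm:weak}
Let $\alpha=\epsilon/(16d)$ and $\delta\in(0,1]$. For every distribution $P$ on $\cX$, there is a certificate $C$ of size at most $\lceil44d/\delta^2\rceil$ with
\[
P\{x:\ \ell_\alpha(C,x)>3\epsilon/4\}\le\delta.
\]
\end{theorem}

\begin{remark}
The center cannot always be $f^\star$. Let $\cF$ consist of $f^\star=0$ and the indicators of single points. A certificate centered at $0$ has robust loss $1$ at every untested point. A certificate that demands the value $1$ at one point has robust loss $0$ everywhere else.
\end{remark}

\begin{algorithm}[H]
\caption{Certification by Forced Errors}\label{alg:force}
\textbf{Input:} $\cF$, $f^\star$, $\epsilon$.\\
\textbf{Parameters:} Size $N$, number of certificates $m$, tolerance $\alpha=\epsilon/(16d)$.
\begin{enumerate}
\item Form the pool of all certificates reachable from some $(f^\star,S)$ with $|S|\le N-4d$ by at most $4d$ moves. A move replaces $(f,Z)$ by $(g,Z\cup\{x\})$, where $g\in\cV_\alpha(f,Z)$ and $|\Delta_g(x)|>3\epsilon/4$.
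\item Find a distribution $Q$ on the pool minimizing $\max_xQ\{C:\ell_\alpha(C,x)>3\epsilon/4\}$.
\end{enumerate}
\textbf{Output:} $m$ independent draws from $Q$.
\end{algorithm}

\paragraph{Proof overview and algorithm outline.}
Appendix~\ref{app:main} contains the proof of Theorem~\ref{thm:main}. Suppose that every certificate in the pool has large loss on more than a $\delta$ fraction of $P$. Starting from a random $S$, we can then force errors at $4d$ further random points with probability at least $\delta^{4d}$. The values at earlier points drift by at most $4d\alpha=\epsilon/4$. The last center is therefore a single member of $\cF$ that is close to $f^\star$ on $S$ and far from it on the new points.

By exchangeability, any $4d$ of the sample points are equally likely to admit such a function. This produces more patterns than the fat-shattering dimension allows, so a weak certificate exists for every $P$. The minimax theorem gives a distribution $Q$ that is good at every point, and a union bound over $\cX$ finishes the proof. Only this union bound involves $n$.

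\section{Domain-Free Certificates via Splitting and Sparsification}\label{sec:free}
We now remove the remaining dependence on the domain.

\begin{theorem}\label{thm:free}
The target $f^\star$ can be certified in the median, with accuracy $\epsilon$ and tolerance $\epsilon/(1728d)$, by $2^{145d+10}$ certificates of size at most $2^{22}d$.
\end{theorem}

\begin{remark}
For a Boolean class of VC dimension $d\ge1$, taking $\epsilon=1/2$ gives exact majority certificates of size $\cO(d)$. Unlike those of \citep{AD,BKS}, they need not determine a function individually.
\end{remark}

In this section and in Appendix~\ref{app:free}, we put
\[
T=144d,\qquad \rho=\epsilon/12,\qquad \alpha=\rho/T.
\]
The next definition describes a certificate whose center does not control its loss.

\begin{definition}[Open certificate]
For $x\in\cX$ and $\sigma\in\{\pm1\}$, a certificate $(f,Z)$ is \emph{open at $(x,\sigma)$} if $\sigma\Delta_f(x)\le7\epsilon/12$ and some $g\in\cV_\alpha(f,Z)$ has $\sigma\Delta_g(x)>\epsilon$. We call such a $g$ a \emph{witness}.
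\end{definition}

\begin{algorithm}[H]
\caption{$\Split(S)$}\label{alg:split}
\textbf{Input:} $\cF$, $f^\star$, $\epsilon$, and a set $S\subseteq\cX$.\\
\textbf{Initialize} $Z=S$ and a tree with one node, labeled $f^\star$. A leaf of depth $h$ has weight $2^{-h}$. A leaf labeled $f$ represents the certificate $(f,Z)$ for the current $Z$.\\
For $t=1,2,\dots$:
\begin{enumerate}
\item Choose $(x_t,\sigma_t)$ at which the open leaves have total weight greater than $1/16$. If there is no such pair, stop.
\item Give every leaf that is open at $(x_t,\sigma_t)$ two children. The first inherits its label, and the second is labeled by a witness.
\item Add $x_t$ to $Z$.
\end{enumerate}
\textbf{Output:} The list containing $2^{T-h}$ copies of the certificate of each leaf of depth $h$.
\end{algorithm}

\begin{lemma}[Splitting]\label{lem:split}
Algorithm~\ref{alg:split} completes fewer than $T$ rounds. Its output consists of $2^T$ certificates of size at most $|S|+T$, with centers in $\cV_\rho(f^\star,S)$. At every $(x,\sigma)$, at most a $1/16$ fraction of them are open.
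\end{lemma}

\paragraph{Proof overview and algorithm outline.}
The details are in Appendix~\ref{app:free}. Each round raises the average depth of the tree by more than $1/16$, so after $t$ rounds it has more than $2^{t/16}$ leaves. On the other hand, the leaves shatter at least as many subsets of the $t$ rounds as there are leaves, and these subsets have size at most $d$. Hence $t=\cO(d)$.

Each center in the block $\Split(S)$ approximately interpolates $f^\star$ on $S$. For a suitable $S$, it is therefore a weak learner in the ordinary sense. We apply the minimax theorem to the blocks and then sample $2^{\cO(d)}$ of them. The analysis of this sample involves only the centers, so it can be carried out in the dual of $\cF$. Lemma~\ref{lem:split} transfers the guarantee to all functions that pass the tests.

\section{Lower Bounds}\label{sec:lower}
We begin with the tolerance and the size. All proofs for this section are in Appendix~\ref{app:lower}.

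\begin{theorem}\label{thm:lowtol}
Let $\epsilon\le1/2$, let $D,k\ge1$ be integers, and let $|\cX|\ge\max\{4k,D\}$. The convex class
\[
\cF=\Big\{f:\cX\to[0,2\epsilon]\ :\ \sum_{x\in\cX}f(x)\le2\epsilon D\Big\}
\]
satisfies $D\le\fat(\cF,c\epsilon)\le D/c$ for all $c\in(0,1]$. Suppose that some list of certificates of size at most $k$ certifies $f^\star=0$ with accuracy $\epsilon$ and tolerance $\alpha$, in the mean or in the median. Then $k\ge D$ and $\alpha<2\epsilon/D$.
\end{theorem}

In particular, $k\ge d/8$ and $\alpha<16\epsilon/d$, however many certificates are used. Together with Theorem~\ref{thm:main}, this determines the optimal tolerance up to a constant. We next bound the number of certificates.

\begin{theorem}\label{thm:lownum}
For all integers $k,t\ge1$, there are a Boolean class of VC dimension at most $1+\log_2t$ on at most $(e(k+1))^t$ points and a target with the following property. Even at tolerance $0$, certification with accuracy $\epsilon<1$ and size $k$ requires more than $t$ certificates in the median, and at least $t/\epsilon$ in the mean.
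\end{theorem}

Thus the exponential number in Theorem~\ref{thm:free} is unavoidable. The trade-off $m=\cO(n/\log k)$ that Theorem~\ref{thm:main}(b) gives for large $k$ is also optimal. The next result explains why isolation cannot remove $n$.

\begin{theorem}\label{thm:isolation}
For all integers $k,r\ge1$, there are a class on at most $2(k+1)^r$ points, with fat-shattering dimension at most $2$ at every scale, and a target with the following property. Suppose that certificates $C_i$ of size at most $k$ certify the target with accuracy $\epsilon<1$, in the mean or in the median, and that each $\cV_\alpha(C_i)$ has diameter less than $1$ in the supremum norm. Then $\alpha<1/r$.
\end{theorem}

\paragraph{Quantum states.}
Given two-outcome measurements $(E_x)_{x\in\cX}$ on $q$ qubits, consider the class of functions $x\mapsto\mathrm{Tr}(E_x\tau)$, where $\tau$ ranges over all states.

\begin{corollary}\label{cor:quantum}
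For any $2^n$ measurements, every function in this class can be certified in the median by $\cO(n)$ certificates of size $\cO(q/\epsilon^2)$, with tolerance $\Omega(\epsilon^3/q)$. Conversely, let $L=\log_2(4k+q+1)\le q$. There are measurements and a state for which certification with accuracy $1/2$ and size $k$ requires tolerance less than $2L/q$.
\end{corollary}

\section{Discussion}
We have determined the worst-case tolerance in the real-valued majority-certificates lemma. For the median we have also matched the bounds on the size and number of certificates. Some questions remain.
(i) For the mean, the optimal size lies between $\Omega(d)$ and $\cO(d/\epsilon^2)$. What is its dependence on $\epsilon$?
(ii) The class in Theorem~\ref{thm:lownum} has a large dual dimension. Can the number of certificates in Theorem~\ref{thm:free} be polynomial in the primal and dual dimensions?
(iii) Our constructions search the whole class and domain. For which classes can the certificates be found efficiently?

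\appendix

\section{Auxiliary Results}
We use three standard facts.

\begin{lemma}[Sauer's lemma \citep{Sauer}]\label{lem:sauer}
Let $1\le v\le N$. A family of subsets of $[N]$ with VC dimension at most $v$ has at most $\sum_{i\le v}\binom Ni\le(eN/v)^v$ members.
\end{lemma}

\begin{lemma}[Minimax theorem]\label{lem:minimax}
Let $W\subseteq\mathbb{R}^\cX$ be finite. Suppose that for every distribution $P$ on $\cX$, some $w\in W$ has $\hE_{x\sim P}w(x)\le\delta$. Then some distribution $\mu$ on $W$ has $\hE_{w\sim\mu}w(x)\le\delta$ for every $x\in\cX$.
\end{lemma}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $0<\delta\le\lambda$. Among $m$ independent events, each of probability at most $\delta$, at least $\lambda m$ occur with probability at most $(e\delta/\lambda)^{\lambda m}$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:weak}: Weak Certificates}\label{app:weak}
We start with an unbalanced variant of the double-sample argument for $\epsilon$-nets \citep{HW}. The cutoffs follow $f^\star$ from point to point, and we count only patterns that stay clear of the cutoffs. This avoids covering numbers and their logarithmic factors.

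\begin{lemma}\label{lem:count}
Let $b\ge0$, $\delta\in(0,1]$, $N=\lceil44d/\delta^2\rceil$, and $j=4d$. Draw $x_1,\dots,x_N$ independently from a distribution $P$. With probability less than $\delta^j$, there is an $f\in\cF$ such that
\[
|\Delta_f(x_i)|\le b\quad(i\le N-j),\qquad |\Delta_f(x_i)|\ge b+2\gamma\quad(i>N-j).
\]
\end{lemma}

\begin{proof}
Fix the sample. Say that $f$ \emph{realizes} $A\subseteq[N]$ if $|\Delta_f(x_i)|\ge b+2\gamma$ for $i\in A$ and $|\Delta_f(x_i)|\le b$ for $i\notin A$. In this case, partition $A$ into $A_+$ and $A_-$ according to the sign of $\Delta_f(x_i)$. For either sign $\sigma$,
\[
\sigma\Delta_f(x_i)\ge b+2\gamma\quad(i\in A_\sigma),\qquad \sigma\Delta_f(x_i)\le b\quad(i\notin A_\sigma).
\]
Consider the family of all sets $A_\sigma$ arising in this way. If it shatters a set of indices, then the corresponding points are distinct and are $\gamma$-shattered by $\cF$ at the levels $f^\star(x_i)+\sigma(b+\gamma)$. Its VC dimension is therefore at most $d$. Since $A=A_+\cup A_-$, Lemma~\ref{lem:sauer} shows that at most $(eN/d)^{2d}$ sets are realized.

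By exchangeability, all sets of size $j$ have the same probability $p$ of being realized. Hence $p\binom Nj\le(eN/d)^{2d}$. Using $\binom Nj\ge(N/j)^j$ and $16e<44$, we obtain
\[
p\le\Big(\frac{eN}{d}\Big)^{2d}\Big(\frac{4d}{N}\Big)^{4d}=\Big(\frac{16ed}{N}\Big)^{2d}<\delta^{4d}.\qedhere
\]
\end{proof}

The first consequence is a form of generalization from approximate interpolation \citep{AB}, which we need in Appendix~\ref{app:free}.

\begin{lemma}\label{lem:interp}
For all $b\ge0$, $\delta\in(0,1]$, and $P$, there is a set $S$ of size at most $\lceil44d/\delta^2\rceil$ such that every $g\in\cV_b(f^\star,S)$ satisfies $P\{x:|\Delta_g(x)|>b+2\gamma\}\le\delta$.
\end{lemma}

\begin{proof}
Suppose otherwise, and draw the sample of Lemma~\ref{lem:count}. For every outcome of the first $N-j$ points, some $g\in\cF$ is within $b$ of $f^\star$ on them and has $P\{|\Delta_g|>b+2\gamma\}>\delta$. The last $j$ points all fall in this set with probability greater than $\delta^j$, which contradicts the lemma.
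\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Take $N$ and $j$ as in Lemma~\ref{lem:count}, and let $b=\epsilon/4$. Then $j\alpha=b$ and $b+2\gamma=\epsilon/2$. Suppose that every certificate $C$ in the pool of Algorithm~\ref{alg:force} has $P\{x:\ell_\alpha(C,x)>3\epsilon/4\}>\delta$.

Draw $x_1,\dots,x_N$ independently from $P$, and set $f_{N-j}=f^\star$. For $i=N-j+1,\dots,N$, let
\[
C_i=(f_{i-1},\{x_1,\dots,x_{i-1}\}).
\]
If $\ell_\alpha(C_i,x_i)>3\epsilon/4$, use a fixed rule to choose $f_i\in\cV_\alpha(C_i)$ with $|\Delta_{f_i}(x_i)|>3\epsilon/4$. Otherwise, abort. Each $C_i$ belongs to the pool and is determined by $x_1,\dots,x_{i-1}$. Thus each step succeeds with conditional probability greater than $\delta$, and all $j$ steps succeed with probability greater than $\delta^j$.

Assume that they do. Step $i$ changes the values at $x_1,\dots,x_{i-1}$ by at most $\alpha$, so
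\[
|\Delta_{f_N}(x_i)|\le j\alpha=b\quad(i\le N-j),\qquad
|\Delta_{f_N}(x_i)|\ge\frac{3\epsilon}4-j\alpha=b+2\gamma\quad(i>N-j).
\]
This contradicts Lemma~\ref{lem:count}. Hence some certificate in the pool has the required property, and its size is at most $N$.
\end{proof}

\section{Proofs for Section~\ref{sec:tolerance}: Certificates with Optimal Tolerance}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=\epsilon/(16d)$ and $\lambda\in(0,1/2]$. Apply Theorem~\ref{thm:weak} with $\delta=\lambda\sqrt{44/K}$, for which the size bound is $N=\lceil Kd/\lambda^2\rceil$. Call $C$ \emph{bad at $x$} if $\ell_\alpha(C,x)>3\epsilon/4$.

Since $\cX$ is finite, the pool gives rise to finitely many indicator functions $x\mapsto\mathbb{I}\{C\text{ is bad at }x\}$. Lemma~\ref{lem:minimax} yields a finitely supported distribution $Q$ on the pool under which, for each $x$, a certificate is bad at $x$ with probability at most $\delta$.

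Draw $m=\lceil4(n+1)/(\lambda\log_2K)\rceil$ certificates from $Q$. Because $\sqrt K\ge44e^2$, we have $e\delta/\lambda\le K^{-1/4}$. By Lemma~\ref{lem:chernoff}, the probability that at least $\lambda m$ of the certificates are bad at a given $x$ is at most
\[
K^{-\lambda m/4}\le2^{-(n+1)}.
\]
With probability at least $1/2$, therefore, fewer than $\lambda m$ are bad at every $x$. Fix such a list, and take any $g_i\in\cV_\alpha(C_i)$.

For (a), let $\lambda=\epsilon/4$. All robust losses are at most $1$, so
\[
\Big|\frac1m\sum_ig_i(x)-f^\star(x)\Big|\le\frac1m\sum_i\ell_\alpha(C_i,x)\le\frac{3\epsilon}4+\lambda=\epsilon.
\]
For (b), let $\lambda=1/2$. More than half of the values $g_i(x)$ are within $\epsilon$ of $f^\star(x)$, and hence so is every median.
\end{proof}

\section{Proofs for Section~\ref{sec:free}: Domain-Free Certificates}\label{app:free}
Recall that $T=144d$, $\rho=\epsilon/12$, $\alpha=\rho/T$, and $2\gamma=\epsilon/4$.

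\subsection{Splitting}
\begin{proof}[Proof of Lemma~\ref{lem:split}]
Suppose that $T$ rounds are completed, and consider the tree at the end of round $T$. We bound its number of leaves in two ways.

\paragraph{Lower bound.}
The weights of the leaves always sum to $1$. Each round increases their weighted average depth $\bar h$ by more than $1/16$. By Jensen's inequality, the number of leaves is
\[
\sum_{\text{leaves }u}2^{-\depth(u)}\,2^{\depth(u)}\ge2^{\bar h}>2^{T/16}=512^d.
\]

\paragraph{Upper bound.}
Call $f$ \emph{low at $t$} if $\sigma_t\Delta_f(x_t)\le2\epsilon/3$, and \emph{high at $t$} if $\sigma_t\Delta_f(x_t)\ge11\epsilon/12$. After round $t$, the point $x_t$ belongs to $Z$. Each later split on a path therefore changes the label at $x_t$ by at most $\alpha$, for a total of at most $\rho$. If a node was split in round $t$, it follows that all leaves below its first child are low at $t$, and all leaves below its second child are high at $t$.

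For a node $u$, let $\cS(u)$ consist of the sets $I\subseteq[T]$ such that every assignment of ``low'' and ``high'' to $I$ is attained by a leaf of the subtree at $u$. We claim that $|\cS(u)|$ is at least the number of leaves of that subtree.

If $u$ is a leaf, then $\emptyset\in\cS(u)$. Otherwise, let $u$ have been split in round $t$ into $u_0$ and $u_1$. No set in $\cS(u_0)\cup\cS(u_1)$ contains $t$, and all these sets belong to $\cS(u)$. In addition, $I\cup\{t\}\in\cS(u)$ whenever $I\in\cS(u_0)\cap\cS(u_1)$. Thus $|\cS(u)|\ge|\cS(u_0)|+|\cS(u_1)|$, and the claim follows by induction.

Now let $I\in\cS(\mathrm{root})$. The points $x_t$ with $t\in I$ are distinct. Indeed, if two rounds use the same point and the same sign, no function is low at one and high at the other. If they use the same point and opposite signs, no function is high at both. Since $11\epsilon/12-2\epsilon/3=2\gamma$, these points are $\gamma$-shattered at the levels $f^\star(x_t)+\sigma_t(2\epsilon/3+\gamma)$. Hence $|I|\le d$, and the number of leaves is at most
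\[
\sum_{i\le d}\binom Ti\le(144e)^d<512^d.
\]

The two bounds contradict each other, so fewer than $T$ rounds are completed. All depths are then less than $T$, and the output is a list of $2^T$ certificates of size at most $|S|+T$. The set $S$ is contained in $Z$ throughout, so every label is within $T\alpha=\rho$ of $f^\star$ on $S$. The last assertion of the lemma is the stopping condition.
\end{proof}

\subsection{Sparsification}
The following lemma plays the role of the dual sampling step of \citep{MY,HKS,AH}.

\begin{lemma}\label{lem:sparse}
Let $Q$ be a finitely supported distribution on $\cF$ with $Q\{f:|\Delta_f(x)|>\epsilon/3\}\le1/256$ for every $x$. Fix $\sigma\in\{\pm1\}$, and draw $R=2^{d+10}$ functions independently from $Q$. With probability at most $2^{-12}$, there is an $x$ at which at least $R/16$ of them satisfy $\sigma\Delta_f(x)>7\epsilon/12$.
\end{lemma}

\begin{proof}
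Denote this probability by $p$. Put $v=2^{d+1}$, $j=16v$, and $N=128j$, so that $R=32j$. Given $h_1,\dots,h_N\in\cF$, say that a point $x$ \emph{realizes} $A\subseteq[N]$ if
\[
\sigma\Delta_{h_i}(x)>7\epsilon/12\quad(i\in A),\qquad \sigma\Delta_{h_i}(x)\le\epsilon/3\quad(i\notin A).
\]

The realized sets have VC dimension less than $v$, by the argument of \citet{Assouad}. Suppose that they shatter $v$ indices, and label these indices by the subsets $B\subseteq[d+1]$. For each $l\in[d+1]$, choose a point $x_l$ whose realized set contains the index $B$ exactly when $l\in B$. Since $7\epsilon/12-\epsilon/3=2\gamma$, the functions $h_B$ then $\gamma$-shatter $x_1,\dots,x_{d+1}$, which is impossible. By Lemma~\ref{lem:sauer}, the number of realized sets is at most
\[
(eN/v)^v=(2048e)^v\le2^{13v}.
\]

Next, draw the $R$ functions in the statement. Let $h_1,\dots,h_j$ be those at $j$ distinct indices, chosen uniformly and independently of the functions. Draw $h_{j+1},\dots,h_N$ afresh from $Q$. Then $h_1,\dots,h_N$ are independent with law $Q$.

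Condition on an outcome of the $R$ functions for which a point $x$ as in the statement exists, and fix this $x$. At least $2j$ of the $32j$ functions satisfy $\sigma\Delta_f(x)>7\epsilon/12$. The chosen indices all lie among these with probability at least $32^{-j}$. Independently, the $127j$ fresh functions all satisfy $\sigma\Delta_f(x)\le\epsilon/3$ with probability at least $(1-1/256)^{127j}\ge2^{-j}$.

Thus $[j]$ is realized with probability at least $p\,64^{-j}$. By exchangeability, the same holds for each subset of size $j$. Consequently,
\[
2^{13v}\ge\binom Nj\,p\,64^{-j}\ge p\,2^j=p\,2^{16v}.
\]
Since $v\ge4$, this gives $p\le2^{-12}$.
\end{proof}

\subsection{Aggregation}
\begin{proof}[Proof of Theorem~\ref{thm:free}]
For every $S\subseteq\cX$ of size at most $44\cdot2^{16}d$, fix an output of $\Split(S)$. Let $w_S(x)$ be the fraction of its centers $f$ with $|\Delta_f(x)|>\epsilon/3$. Note that $\epsilon/3=\rho+2\gamma$ and that all these centers lie in $\cV_\rho(f^\star,S)$. By Lemma~\ref{lem:interp} with $b=\rho$ and $\delta=1/256$, every distribution $P$ admits such an $S$ with $\hE_Pw_S\le1/256$.

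Lemma~\ref{lem:minimax} now gives a distribution $\mu$ on these sets with $\hE_{S\sim\mu}w_S(x)\le1/256$ for all $x$. Let $Q$ be the law of a uniformly chosen center of $\Split(S)$, where $S\sim\mu$. It satisfies the hypothesis of Lemma~\ref{lem:sparse}.

\paragraph{Controlling the centers.}
Draw $S_1,\dots,S_R$ independently from $\mu$, where $R=2^{d+10}$, and concatenate the blocks $\Split(S_r)$. Let $\mathcal{E}_\sigma$ be the event that, at some $x$, at least $1/8$ of all the centers satisfy $\sigma\Delta_f(x)>7\epsilon/12$.

For the analysis, also select one uniformly random center from each block. The selected functions are independent with law $Q$. Condition on blocks for which $\mathcal{E}_\sigma$ holds, and fix a corresponding point $x$. The fraction of selected functions with $\sigma\Delta_f(x)>7\epsilon/12$ lies in $[0,1]$ and has conditional mean at least $1/8$. It is therefore at least $1/16$ with conditional probability at least $1/16$. Lemma~\ref{lem:sparse} implies that $\hP(\mathcal{E}_\sigma)\le2^{-8}$. We can thus fix blocks for which neither $\mathcal{E}_+$ nor $\mathcal{E}_-$ holds.

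\paragraph{Controlling the robust loss.}
Suppose that a certificate $(f,Z)$ in the list has robust loss greater than $\epsilon$ at $x$. For some sign $\sigma$, either $\sigma\Delta_f(x)>7\epsilon/12$ or the certificate is open at $(x,\sigma)$. By the choice of the blocks and Lemma~\ref{lem:split}, the fraction of such certificates is at most
\[
2\Big(\frac18+\frac1{16}\Big)=\frac38.
\]
The list therefore certifies $f^\star$ in the median. It contains $R\,2^T=2^{145d+10}$ certificates, each of size at most $44\cdot2^{16}d+144d\le2^{22}d$. Its tolerance is $\rho/T=\epsilon/(1728d)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}: Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lowtol}]
The class attains every pattern in $\{0,2\epsilon\}^D$ on any $D$ points, so $\fat(\cF,c\epsilon)\ge D$. Conversely, suppose that $s$ points are $c\epsilon$-shattered. Since the functions are nonnegative, every level is at least $c\epsilon$. Some function is then at least $2c\epsilon$ at all $s$ points, which gives $s\le D/c$.

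Take any list of certificates of size at most $k$. Since $|\cX|\ge4k$, some point $z$ is tested by at most a quarter of them. Suppose that $k<D$ or $\alpha\ge2\epsilon/D$. Put $\theta=1$ if $k<D$, and $\theta=1-1/D$ otherwise. For each certificate $(f,Z)$ with $z\notin Z$, define
\[
g=\theta f\ \text{ on }Z,\qquad g(z)=2\epsilon,\qquad g=0\ \text{ elsewhere}.
\]
In both cases $\sum_{x\in Z}g(x)\le2\epsilon(D-1)$ and $|g-f|\le\alpha$ on $Z$. Hence $g\in\cV_\alpha(f,Z)$.

For the other certificates, submit their centers. At least three quarters of the submitted functions equal $2\epsilon$ at $z$, and the rest lie in $[0,2\epsilon]$ there. Their mean is at least $3\epsilon/2$ and their median is $2\epsilon$, so the list does not certify $f^\star=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lownum}]
Let $\cX$ consist of the $t$-element subsets of $[kt+1]$, so that $|\cX|\le(e(k+1))^t$. Let $\cF$ contain $f^\star=0$ and the functions $f_u(x)=\mathbb{I}\{u\in x\}$ for $u\in[kt+1]$. Exactly $t$ functions equal $1$ at any given point. Shattering $s$ points therefore requires $2^{s-1}\le t$.

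Every certificate of size at most $k$ is passed exactly by some $f_u$. This is clear if its center is not $0$. If its center is $0$, its test points cover at most $kt$ elements, and any uncovered $u$ will do.

Choose such functions for $\min\{m,t\}$ of the certificates, and submit the centers for the others. Some $x\in\cX$ contains all the chosen elements $u$. If $m\le t$, then both the mean and the median at $x$ equal $1$, so certification requires $m>t$. In that case the mean at $x$ is at least $t/m$, so certification in the mean requires $m\ge t/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isolation}]
Let $\cX$ be the vertex set of the complete $(k+1)$-ary tree of depth $r$, with root $o$. For each vertex $u$, define $f_u(o)=1-\depth(u)/r$. For $x\ne o$, let $f_u(x)=1$ if $x$ lies on the path from $o$ to $u$, and $f_u(x)=0$ otherwise. The class consists of these functions, and the target is $f_o$.

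No two non-root vertices are shattered. If they are incomparable, the pattern $(1,1)$ is impossible. Otherwise, the descendant cannot receive $1$ while the ancestor receives $0$. The dimension is therefore at most $2$.

Suppose that $\alpha\ge1/r$, and consider a certificate $(f_u,Z)$ with $|Z|\le k$. If $u$ is not a leaf, it has a child $u'\notin Z$. Then $f_{u'}$ passes the certificate and differs from $f_u$ by $1$ at $u'$. Thus the diameter condition forces every center to correspond to a leaf. All these centers vanish at $o$, whereas $f_o(o)=1$, so the list does not certify the target.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantum}]
\citet{Aar} showed that, for any family of two-outcome measurements on $q$ qubits, the class has $\gamma$-fat-shattering dimension $\cO(q/\gamma^2)$. The upper bound follows from Theorem~\ref{thm:main}(b).

For the converse, let $|\cX|=4k+q$ and $D=\lfloor q/L\rfloor\ge1$. There are at most $(|\cX|+1)^D\le2^q$ subsets of $\cX$ of size at most $D$. Label the computational basis states by these subsets, using each at least once. Let $E_x$ project onto the basis states whose label contains $x$.

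The resulting class is the convex hull of the indicators of these subsets. This hull equals the polytope $\{f\in[0,1]^\cX:\sum_xf(x)\le D\}$. Indeed, a vertex of the polytope has at most one fractional coordinate, and it can have one only if the sum constraint is tight. That is impossible because $D$ is an integer. Theorem~\ref{thm:lowtol} with $\epsilon=1/2$ now gives $\alpha<1/D\le2L/q$.
\end{proof}

\end{document}
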